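\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How Much Together Is Enough? Sharp Detection Thresholds from Chordal Subsets of Self and Cross Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A weak signal shared by several high-dimensional variables is often sought using only some blocks of their joint sample covariance. We ask what discarding the other blocks costs when the retained ones are analyzed in the best possible way. We answer this for every chordal pattern of retained blocks, assuming one Gaussian latent signal with random directions and known strengths, white Gaussian noise, and dimensions proportional to the number of samples. Detection and partial reconstruction have the same sharp threshold, and a polynomial-time spectral method attains it. The threshold is set by the largest eigenvalue of an explicit matrix with one row per variable. A discarded block enters this matrix with a positive weight, determined by the dimensions and signal strengths of the variables that separate its two ends. When every variable carries signal, discarding costs nothing exactly when all these separating sets are undersampled. For two variables, we obtain the exact limit of methods that use the cross covariance and a single self covariance.
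\end{abstract}
\maketitle

\section{Introduction}

An experiment may record several brain areas, several molecular assays, or the successive syllables of a song, each of them a variable with many coordinates. The analysis rarely uses all the correlations in such data. Principal component analysis (PCA) of each variable uses the self covariances. Partial least squares (PLS) uses a cross covariance. With many variables, one may correlate only neighboring ones, or correlate each with a common reference. Each of these choices discards blocks of the joint covariance matrix.

Random matrix theory describes when a given method succeeds: its top eigenvalue leaves the noise spectrum at a critical signal strength \cite{BBP}. Swain, Ridout, and Nemenman \cite{Swain} compared these transitions for the self, cross, and joint covariances of two variables. They found that the top singular vectors of the cross block can reveal a signal that the top eigenvector of the whole matrix misses. They also suggested an intermediate method, which would keep the self covariance of the better sampled variable and drop the other one. Since deleting entries cannot add information, their finding raises a question about the blocks themselves. \emph{Given a pattern of retained blocks, what is the weakest signal that any method can find from them?}

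We study the latent feature model of Ref.~\cite{Swain} with $K$ variables,
\begin{equation}\label{eq:model}
\X_k=\R_k+a_k\,u\,\hat v_k^\top,\qquad \Cv_{jk}=\frac1T\X_j^\top\X_k .
\end{equation}
Here $\X_k$ holds $T$ samples of a variable of dimension $N_k\approx q_kT$, $\R_k$ is white noise, $u$ holds the samples of the latent signal, and $\hat v_k$ is a unit vector. Put $s_k=a_k^4/q_k$. A single variable reveals the signal when $s_k>1$, and no test is reliable below this value \cite{OMH,PWBM}. When all blocks are retained, suitably weighted PCA succeeds for $\sum_ks_k>1$ \cite{Hong,Baharav}. Optimal thresholds for complete two-variable data were obtained in Refs.~\cite{Keup,Du}, and the PLS threshold in Ref.~\cite{MZ}.

Two lines of work concern incomplete matrices. The first analyzes particular estimators, built from randomly punctured matrices \cite{Couillet}, banded ones \cite{Lebeau}, or a subset of columns \cite{Arcolano}. The second gives optimal thresholds for block matrices whose entries have \emph{independent} noise \cite{Behne,MKK}. In our notation, that theory puts the transition at $\lmax(D^{1/2}HD^{1/2})=1$, where $D=\mathrm{diag}(s_k)$, and $H_{jk}$ is one for a retained block and zero for a discarded one. The blocks of a sample covariance, however, come from the same samples. They are dependent, and in undersampled data some of them determine others exactly.

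Here we account for this dependence for all \emph{chordal} patterns. These include trees of variables, overlapping groups joined in a tree, and the intermediate method of Ref.~\cite{Swain}. The threshold keeps the form above, but each zero of $H$ becomes a positive weight, which we calculate. To our knowledge, this threshold has not been determined before for general chordal patterns. The main text gives the formula, a test that attains it, and its consequences. The appendices contain the proof.

\section{Models}

In Eq.~(\ref{eq:model}), the entries of $\R_k$ and $u$ are standard normal, each $\hat v_k$ is uniform on its unit sphere, and all of these are independent. We take $N_k=\lceil q_kT\rceil$ and let $T\to\infty$ with $K$, $q_k>0$, and $a_k\ge0$ fixed and known. \emph{Pure noise} means that the signal term is absent.

Write $\theta_k=a_k^2$. For a set $A$ of variables, let $\X_A$ be their concatenation, $q_A=\sum_{k\in A}q_k$, and $\theta_A=\sum_{k\in A}\theta_k$. Let $P_A$ be the projection in $\mathbb R^T$ onto the orthogonal complement of the columns of $\X_A$. Define
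\begin{equation}\label{eq:eps}
n_A=\max(1-q_A,0),\qquad m_A=\frac{n_A}{1+\theta_A},\qquad \eps_A=\frac{n_A}{(1+\theta_A)^2}.
\end{equation}
Thus $n_A$ is the fraction of sample space that $\X_A$ misses, and $1/(1+\theta_A)$ is the variance of the latent signal in the missed directions. We call $A$ \emph{undersampled} if $q_A\ge1$. Then $\eps_A=0$, and $P_A=0$ almost surely.

A pattern is described by a graph on the variables, with an edge $\{j,k\}$ when $\Cv_{jk}$ is retained. We call $k$ \emph{hollow} if its self covariance $\Cv_{kk}$ is discarded. The pattern is \emph{chordal} if
\begin{enumerate}
\item the graph is connected, and every cycle of length at least four has a chord;
\item the neighbors of each hollow variable form a nonempty set whose joint covariance is retained in full.
\end{enumerate}

A chordal pattern can be built one variable at a time \cite{Lauritzen}. We number the variables, with the hollow ones last, so that the set $S_k$ of earlier neighbors of $k$ has its joint covariance retained in full. This set is nonempty for $k>1$. Put $c_k=S_k\cup\{k\}$, and call $k^-=\max S_k$ the parent of $k$, so that $S_k\subseteq c_{k^-}$. Joining each $k>1$ to its parent gives the \emph{elimination tree}. We label its edge $\{k^-,k\}$ by $S_k$. The nodes $l$ with $j\in c_l$ form a subtree whose top node is $j$. The edges of this subtree are exactly those whose labels contain $j$.

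\section{Results}

\subsection{Threshold for a chordal pattern}

For $j<k$, list the labels along the tree path from $j$ to $k$, omitting those that contain $j$. Call the remaining labels $U_1,\dots,U_p$, and put $U_0=\emptyset$. For $0\le l<i$, let $\rho_{li}=\eps_{U_i}/\eps_{U_l\cap U_i}$, read as zero if $\eps_{U_i}=0$. Let $\rho_{ii}=1$. Define
\begin{equation}\label{eq:H}
\eta_0=1,\qquad \eta_i=\sum_{l=0}^{i-1}(\rho_{l+1,i}-\rho_{li})\,\eta_l,\qquad H_{jk}=H_{kj}=\eta_p .
\end{equation}
On the diagonal, put $H_{kk}=1-\eps_{S_k}$ if $k$ is hollow, and $H_{kk}=1$ otherwise.

A retained cross covariance has $p=0$, so its weight is one. The sets $U_l\cap U_i$ grow as $l$ increases to $i$. Hence the coefficients in Eq.~(\ref{eq:H}) are nonnegative, and they sum to $1-\eps_{U_i}>0$. It follows that $0<\eta_i\le1-\eps_{U_i}$. Also, $\eta_i=\eta_{i-1}$ when $\eps_{U_i}=0$. Therefore
\begin{equation}\label{eq:Hbounds}
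0<H_{jk}\le1,\quad\text{with $H_{jk}=1$ if and only if all of $U_1,\dots,U_p$ are undersampled.}
\end{equation}
The effective signal-to-noise ratio of the pattern is
\begin{equation}\label{eq:snr}
\snr=\lmax\big(D^{1/2}HD^{1/2}\big),\qquad D=\mathrm{diag}(a_k^4/q_k).
\end{equation}

\begin{theorem}\label{thm}
In the model of Sec.~II, suppose that only the blocks of a chordal pattern are observed.

(i) If $\snr<1$, every test whose false-alarm probability on pure noise tends to zero has power tending to zero. Every unit-vector estimate of any $\hat v_k$ has overlap with $\hat v_k$ tending to zero in probability.

(ii) If $\snr>1$, a randomized polynomial-time procedure distinguishes the signal from pure noise with both error probabilities tending to zero. For every $k$ with $a_k>0$, it also returns a unit vector whose absolute overlap with $\hat v_k$ exceeds a positive constant with probability tending to one.
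\end{theorem}

The reconstruction in (ii) meets the criterion of Ref.~\cite{Swain}, which asks for nonzero overlap in all variables at once.

\subsection{A recursive spectral test}\label{sec:test}

We first turn the retained blocks back into data matrices. For $k=1,\dots,K$, draw $\X_k$ uniformly among the $T\times N_k$ matrices that have the observed inner products with themselves and with the previously drawn $\X_{S_k}$. If $k$ is hollow, the observations fix $(1-P_{S_k})\X_k$, and we fill $P_{S_k}\X_k$ with fresh standard Gaussian noise. This \emph{completion} is a random version of the positive semidefinite completion of a chordal pattern \cite{Grone}. It rests on the Markov property of Wishart matrices along such patterns \cite{Dawid}. In this subsection and the appendices, $\X_k$ and $P_A$ refer to the completed data unless stated otherwise.

Each completed variable sees its own partly rotated copy $u_k$ of the latent vector. As in a Kalman filter, we maintain a centered Gaussian law for the stack $(u_1,\dots,u_k)$, starting from $u_1\sim\mathcal N(0,1_T)$. For $k>1$, we first append
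\begin{equation}\label{eq:append}
u_k=(1-P_{S_k})u_{k^-}+(1+\theta_{S_k})^{-1/2}P_{S_k}g_k ,
\end{equation}
where $g_k$ is an independent standard normal vector. The second term is omitted if $k$ is hollow. Call the covariance of the stack $\Lambda_k^-$, and call its last $T\times T$ diagonal block $L_k$.

Next, let $r_k=1-m_{S_k}$ for hollow $k$, and $r_k=1$ otherwise. Put $\alpha_k=\theta_k/q_k$ and $\kappa_k=\alpha_k/(1+\alpha_kr_k)$. We absorb $\X_k$ by multiplying the Gaussian law by
\begin{equation}\label{eq:tilt}
\exp\Big(\frac{\kappa_k}{2T}|\X_k^\top u_k|^2-\frac{\theta_k}2|u_k|^2\Big)
\end{equation}
and normalizing it. Call the new covariance $\Lambda_k$. Normalization is possible exactly when $\lmax(M_k)<1$, where
\begin{equation}\label{eq:M}
M_k=\frac{\kappa_k}{T}\,\X_k^\top L_k(1+\theta_kL_k)^{-1}\X_k .
\end{equation}
In that case, applying the two factors in Eq.~(\ref{eq:tilt}) in turn gives
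\begin{equation}\label{eq:norm}
\|\Lambda_k\|\le\|\Lambda_k^-\|/(1-\lmax(M_k)).
\end{equation}
Otherwise we set $\Lambda_k=\Lambda_k^-$.

Let $\Delta_k$ be the $k$th leading principal minor of $1-D^{1/2}HD^{1/2}$, with $\Delta_0=1$. Suppose that $\Delta_1,\dots,\Delta_{k-1}>0$ and $\Delta_k<0$. Appendix~\ref{app:proof} shows that $\lmax(M_k)$ then tends to one if the signal is present, and stays a fixed distance below one on pure noise. This is our test. Outliers pinned at one also occur in linearized message passing \cite{MKK,Yang}.

\subsection{Cross covariance with one self covariance}

Take two variables $X$ and $Y$ with amplitudes $a$ and $b$. Retain $\Cv_X$ and $\Cv_{XY}$, so that $Y$ is hollow. Then $H_{YY}=1-\eps_X$, and the other entries of $H$ equal one. The minors are $\Delta_1=1-s_X$ and $\Delta_2=1-s_X-s_Y+\eps_Xs_Y(1-s_X)$, which gives the following.

\begin{corollary}
The threshold for detection and reconstruction from $(\Cv_X,\Cv_{XY})$ is
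\begin{equation}\label{eq:two}
\frac{a^4}{q_X}+\frac{b^4}{q_Y}\left[1-\frac{\max(1-q_X,0)}{(1+a^2)^2}\Big(1-\frac{a^4}{q_X}\Big)\right]=1 .
\end{equation}
Both tasks are possible when the left side exceeds one, and impossible when it is below one.
\end{corollary}

For $a^4<q_X$, the test of Sec.~\ref{sec:test} uses the largest eigenvalue of
\begin{equation}
\frac{M_2}{\kappa_2}=\Cv_{YX}\,\Cv_X^{+}\Big(1+a^2+b^2-\frac{a^2}{q_X+a^2}\Cv_X\Big)^{-1}\Cv_{XY},
\end{equation}
where $+$ denotes the pseudoinverse. This realizes the intermediate method suggested in Ref.~\cite{Swain}, with the lowest threshold that its two blocks allow.

If $q_X\ge1$, as in the simulations of that paper, Eq.~(\ref{eq:two}) is the complete-data threshold $s_X+s_Y=1$, which no method can improve. If $q_X<1\le q_Y$, discarding $\Cv_Y$ has a cost. Exchanging the roles of the variables shows that discarding $\Cv_X$ then has none. So when only one variable is undersampled, it is the \emph{poorly} sampled self covariance that should be kept.

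\subsection{Trees of variables}

Suppose that the graph is a tree and all self covariances are retained. The labels on a path are then single variables, and at most one of them is repeated. In Eq.~(\ref{eq:H}), a label disjoint from the earlier ones multiplies $\eta$ by $1-\eps$. An immediate repetition changes nothing. Hence
\begin{equation}\label{eq:tree}
H_{jk}=\prod_{i\text{ strictly between $j$ and $k$}}\left[1-\frac{\max(1-q_i,0)}{(1+a_i^2)^2}\right].
\end{equation}
Each intermediate variable acts as a relay. An undersampled relay is perfect. An oversampled one transmits the fraction $q_i$ if it is pure noise, and more if it carries signal.

The arrangement of the retained blocks therefore matters. Take $K$ identical variables with $q<1$, and retain $K-1$ cross covariances. For a chain, the row sums of $H$ give $\snr\le s(1+2/\eps)$ for every $K$. For a star, every entry of $H$ is at least $1-\eps$, so
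\begin{equation}
\snr\ge(1-\eps)Ks .
\end{equation}
The star keeps a fixed fraction of the complete-data value $Ks$, using a fraction of order $1/K$ of the blocks. Treating the entries as independent would predict growth only as $\sqrt K$.

\subsection{Comparison with the complete joint covariance}

\begin{corollary}
Let the pattern be chordal and all $a_k>0$. Then $\snr\le\sum_ks_k$. Equality holds if and only if every set whose removal disconnects the graph, and the neighbor set of every hollow variable, is undersampled. In that case, the discarded blocks are almost surely functions of the retained ones.
\end{corollary}

\begin{proof}
By Eq.~(\ref{eq:Hbounds}) and the Perron--Frobenius theorem, the inequality holds, with equality exactly when every entry of $H$ is one. On the diagonal, this is the condition on hollow variables. Off the diagonal, it says that all the labels $U_i$ are undersampled, for every nonadjacent pair $j<k$.

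Each $U_i$ separates $j$ from $k$. Indeed, every edge of the graph lies in some $c_l$, and a variable that occurs on both sides of a tree edge belongs to its label. Conversely, a set that separates $j$ from $k$ contains some $U_i$. Otherwise we could pick, from each label on the path, a variable outside the set, and these would join $j$ to $k$. This proves the criterion.

Finally, $\Cv_{jl}=\Cv_{jU}\Cv_{UU}^+\Cv_{Ul}$ whenever the columns of $\X_U$ span $\mathbb R^T$. Applying this successively with $U=U_1,\dots,U_p$ recovers $\Cv_{jk}$. Applying it with $U=S_k$ recovers a discarded $\Cv_{kk}$.
\end{proof}

\section{Discussion}

Equations~(\ref{eq:H}) and (\ref{eq:snr}) give the cost of any chordal choice of covariance blocks in the latent feature model. The cost is governed by the quantities $\eps_U$, which measure how much of the latent signal escapes the span of a separating set of variables. Undersampling makes each variable less informative on its own, but it also makes the blocks redundant. Retaining more blocks never raises the optimal threshold. The gain from discarding blocks seen in Ref.~\cite{Swain} thus reflects how unweighted PCA uses them.

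Yang, Sen, and Lu \cite{Yang} found a threshold of the form (\ref{eq:snr}) for fully observed Wigner matrices with correlated spikes. There, $H_{jk}$ is the squared correlation between the signals in two views. In our problem the signals coincide, and discarding a cross covariance lowers the weight as if it had partly decorrelated them.

Several cases remain outside our theorem. It does not treat nonchordal patterns, such as a ring of four variables or the cross covariance with neither self covariance. For these it gives only bounds, through chordal patterns that contain them or are contained in them. It also does not treat $\snr=1$, the best overlap above the threshold, unknown signal strengths, colored noise, or several latent signals.

\appendix

\section{Reduction to a sequential Gaussian model}

We write $\tau(\cdot)=T^{-1}\mathrm{tr}(\cdot)$ for matrices of any size. The positive constants $C,c,\delta$ do not depend on $T$, and ``w.h.p.''\ means with probability tending to one. Contiguity, $\PP\triangleleft\QQ$, means that events whose $\QQ$-probability tends to zero also have $\PP$-probability tending to zero. It is transitive, and it is preserved when both laws are extended by the same Markov kernel.

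\begin{lemma}\label{lem:complete}
Jointly with the $\hat v_k$, the completed data have the following law $\PP$. Start with $u_1\sim\mathcal N(0,1_T)$. With $P=P_{S_k}$ and fresh standard Gaussian $g_k$ and $\R_k$, put
\begin{equation}\label{eq:seq}
u_k=(1-P)u_{k^-}+\frac{|Pu_{k^-}|}{|Pg_k|}Pg_k\quad(k>1),\qquad \X_k=\R_k+a_ku_k\hat v_k^\top .
\end{equation}
The term with $g_k$ is absent if $k$ is hollow or $P=0$. In particular, the completion of pure noise is pure noise.
\end{lemma}

\begin{proof}
In this proof, primes mark the completed data. Let $V_1$ be Haar orthogonal. For nonhollow $k>1$, let $V_k=VV_{k^-}$, where $V$ is Haar among the orthogonal maps that fix the columns of $\X'_{S_k}$. Put $\X_k'=V_k\X_k$ and $u_k=V_ku$. By induction, $V_k\X_j=\X_j'$ for all $j\in c_k$.

The matrices with the prescribed inner products form one orbit of the maps $V$. Given the original data and the earlier rotations, $\X_k'$ is uniform on this orbit, so it is the completion. Since $V_k$ does not involve $\R_k$, the matrix $V_k\R_k$ is fresh Gaussian noise. Also, $u_k=Vu_{k^-}$ has the conditional law in Eq.~(\ref{eq:seq}). For hollow $k$, take $\X_k'=(1-P)V_{k^-}\X_k+PG$, with $G$ fresh Gaussian noise.
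\end{proof}

The retained blocks are functions of the completed data, so the two observations are equivalent.

Next define a law $\tilde\PP$. Write $\hat v_k=\xi_k/|\xi_k|$, with $\xi_k$ standard normal. Let $\tilde u_1=u_1$, and generate $\tilde u_k$ by Eq.~(\ref{eq:append}). Put
\begin{equation}\label{eq:surrogate}
\X_k=\R_k+\sigma_k\tilde u_k\xi_k^\top,\qquad \sigma_k^2=\frac{\kappa_k}{T-\kappa_k|\tilde u_k|^2},
\end{equation}
with $\sigma_k=0$ if the denominator is not positive. When it is positive, the columns of $\X_k$, given $\tilde u_k$ and the past, are independent Gaussians with covariance
\begin{equation}\label{eq:cov}
1+\sigma_k^2\tilde u_k\tilde u_k^\top=(1-\kappa_k\tilde u_k\tilde u_k^\top/T)^{-1}.
\end{equation}

\begin{lemma}\label{lem:surrogate}
As laws of $u_1$ and all the $g_k,\xi_k,\X_k$, we have $\PP\triangleleft\tilde\PP$. Under $\PP$, $|\tilde u_k-u_k|=O_P(1)$.
\end{lemma}

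\begin{proof}
In the original model, condition on $\X_S$ and the directions. Then $u$ is a linear combination of the columns of $\X_S$, plus white noise of variance $1/(1+\theta_S)$. Hence $|P_Su|^2=Tm_S+O_P(\sqrt T)$.

Under $\PP$, the ratio in Eq.~(\ref{eq:seq}) is therefore $(1+\theta_{S_k})^{-1/2}+O_P(T^{-1/2})$. Induction gives $|\tilde u_k-u_k|=O_P(1)$. Also $|\tilde u_k|^2/T=r_k+O_P(T^{-1/2})$. Since $\kappa_k/(1-\kappa_kr_k)=\alpha_k$, we get $\sigma_k|\xi_k|=a_k+O_P(T^{-1/2})$.

Thus the conditional means of $\X_k$ in the two models differ by a matrix $J_k$ with Frobenius norm $O_P(1)$, and $J_k$ is independent of $\R_k$. Consequently,
\[
\log\frac{d\tilde\PP}{d\PP}=\sum_k\Big(\mathrm{tr}\,J_k^\top\R_k-\tfrac12\|J_k\|_F^2\Big)=O_P(1)\quad\text{under }\PP ,
\]
which implies contiguity.
\end{proof}

\section{Largest eigenvalue at one step}

We use two standard consequences of the separation theorems for sample covariance matrices \cite{BS98,BS99,BY}. Let $G$ be a $T\times N$ standard Gaussian matrix with $N/T\to q>0$. Let $\Sigma\succeq0$ satisfy $\|\Sigma\|\le\lambda-\delta$, with $\lambda$ bounded. Put
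\[
\psi(\lambda)=q\lambda+\tau\big(\lambda\Sigma(\lambda-\Sigma)^{-1}\big).
\]
First, $\lmax(G^\top\Sigma G/T)\le\psi(\lambda)+o_P(1)$. Second, if $\psi'(\lambda)\ge\delta$ and one eigenvalue of $\Sigma$ is replaced by $\lambda+o(1)$, the largest eigenvalue becomes $\psi(\lambda)+o_P(1)$. The spectrum of $\Sigma$ need not converge, since one can pass to subsequences.

\begin{lemma}\label{lem:edge}
Let $L\succeq0$ satisfy $\|L\|\le C$ w.h.p., with $\tau(L)\to r>0$ and $\tau(L^2)\to\chi$ in probability. Fix $q,\theta>0$, and define $\alpha,\kappa,s,\sigma,M$ as above, without the index $k$. In the noise case, $\X$ is standard Gaussian and independent of $L$. In the planted case, $u\sim\mathcal N(0,L)$, and $\X$ is drawn from Eq.~(\ref{eq:surrogate}) with $\tilde u=u$. There is $\delta>0$ such that the following hold w.h.p.

(a) If $s\chi<1$, then $\lmax(M)\le1-\delta$ in both cases. In the noise case, the same $\delta$ works when $(q,\theta)$ is replaced by $(tq,t\theta)$, for any fixed $t\in(0,1]$.

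(b) If $s\chi>1$, then $\lmax(M)\le1-\delta$ in the noise case. In the planted case, $\lmax(M)=1+o_P(1)$, and the top unit eigenvector $y$ satisfies $|u^\top\X y|\ge\delta T$.
\end{lemma}

\begin{proof}
Put $F=L(1+\theta L)^{-1}$. The columns of $F^{1/2}\X$ have covariance $F$ in the noise case. In the planted case they have covariance $F+\sigma^2F^{1/2}uu^\top F^{1/2}$, and $T\sigma^2\to\alpha$. Write $\lambda=1/(\theta+\omega)$ with $-\theta<\omega<1/C$, so that $\lambda>\|F\|$. Then $\lambda F(\lambda-F)^{-1}=L(1-\omega L)^{-1}$. Define
\[
f(\omega)=\alpha(\theta+\omega)\,\tau\big(L^2(1-\omega L)^{-1}\big).
\]
This function increases from $f(-\theta)=0$, and $f(0)\to s\chi$. Since $q/\theta+r=1/\kappa$, the function $\psi$ for $\Sigma=F$ is
\begin{equation}\label{eq:psi}
\psi=\frac q{\theta+\omega}+\tau\big(L(1-\omega L)^{-1}\big)=\frac1\kappa+\frac{\omega\,[f(\omega)-1]}{\alpha(\theta+\omega)}+\big(\tau(L)-r\big).
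\end{equation}
The planted covariance has an eigenvalue above $\lambda$ exactly when $\sigma^2u^\top F(\lambda-F)^{-1}u>1$. The left side is $f(\omega)+o_P(1)$. Its other eigenvalues interlace with those of $F$, so they give the same $\psi$ up to $O(1/T)$.

For (a), choose a small $\omega>0$ with $f(2\omega)\le1-c$. Both covariances then have norms bounded away from $\lambda$ from below, and Eq.~(\ref{eq:psi}) gives the gap. Replacing $(q,\theta)$ by $(tq,t\theta)$ leaves $\kappa$ unchanged and only decreases the term $q/(\theta+\omega)$.

For (b), a small $\omega<0$ with $f(\omega)\ge1+c$ gives the gap in the noise case. In the planted case, $f'$ is bounded above and away from zero on $[-\theta,0]$. So $f=1$ has a unique root $\omega_*$ there, bounded away from both ends. The covariance has one separated eigenvalue, $1/(\theta+\omega_*)+o_P(1)$. By Eq.~(\ref{eq:psi}), at this point $\psi\to1/\kappa$ and $d\psi/d\omega\le-c$. Hence $d\psi/d\lambda$ is bounded below by a positive constant, and $\lmax(M)\to1$.

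Finally, $G=(1+\sigma^2uu^\top)^{-1/2}\X$ is pure noise, independent of $L$. We have $\X-G=c_uuu^\top\X/|u|^2$ with $0\le c_u\le1$. Hence
\[
|F^{1/2}\X y|\le|F^{1/2}Gy|+\|F\|^{1/2}\,|u^\top\X y|/|u| .
\]
The left side is $(1+o_P(1))\sqrt{T/\kappa}$, and the first term on the right is at most $\sqrt{(1-\delta)T/\kappa}$. As $|u|^2/T\to r$, the last claim follows after decreasing $\delta$.
\end{proof}

\section{Calculation of the traces}

Whenever $\Delta_k\neq0$, let $\Gamma_k=D(1-HD)^{-1}$, with $D$ and $H$ restricted to the first $k$ variables. If $\Delta_{k-1}\ne0$, define $\chi_k$ as below. The identity beside it is the Schur complement formula:
\begin{equation}\label{eq:chi}
\chi_k=H_{kk}+\sum_{i,l<k}H_{ki}(\Gamma_{k-1})_{il}H_{lk},\qquad \Delta_k=\Delta_{k-1}(1-s_k\chi_k).
\end{equation}

\begin{lemma}\label{lem:traces}
Let the data be pure noise, and let $\Delta_1,\dots,\Delta_{k-1}>0$. Then $\|\Lambda_k^-\|\le C$ w.h.p., and
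\[
\tau(L_k)=r_k+O_P(T^{-1/2}),\qquad \tau(L_k^2)=\chi_k+O_P(T^{-1/2}).
\]
If also $\Delta_k>0$, then $\|\Lambda_k\|\le C$ w.h.p., and the last diagonal block of $\Lambda_k$ has normalized trace $r_k+O_P(T^{-1/2})$.
\end{lemma}

We prove this by induction for a larger family of traces, which is closed under both steps of the recursion.

\subsection{Transfer operators}

Consider the vector space with a basis vector $[A]$ for each set with $q_A<1$. Put $[A]=0$ for the other sets. On basis vectors, define a symmetric bilinear form and operators $\cT_S$ by
\[
([A],[A'])=\frac{\eps_A\eps_{A'}}{\eps_{A\cap A'}},\qquad \cT_S[A]=\frac{\eps_A}{\eps_{A\cap S}}\big([A\cap S]-[S]\big).
\]
Each $\cT_S$ is symmetric, because
\[
([A'],\cT_S[A])=\eps_A\eps_{A'}\Big(\frac1{\eps_{A\cap A'\cap S}}-\frac{\eps_S}{\eps_{A\cap S}\,\eps_{A'\cap S}}\Big).
\]

For the labels in Eq.~(\ref{eq:H}), let $\ell_i(\cdot)=([\emptyset],\cT_{U_1}\cdots\cT_{U_i}\,\cdot\,)$ and $d_i=\ell_{i-1}([U_i])$. Then $d_i=\ell_{i-1}([\emptyset])-\ell_i([\emptyset])$, and
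\[
\frac{\ell_l([A])}{\eps_A}=\frac{\ell_{l-1}([A\cap U_l])-d_l}{\eps_{A\cap U_l}} .
\]
Iterating from $A=U_i$, and using $U_l\cap\dots\cap U_i=U_l\cap U_i$, gives
\begin{equation}\label{eq:d}
d_i=\eps_{U_i}-\sum_{1\le l<i}\rho_{li}d_l .
\end{equation}
Both sides vanish if $\eps_{U_i}=0$. Summation by parts turns this into the recursion (\ref{eq:H}) for $\ell_i([\emptyset])$. Therefore
\begin{equation}\label{eq:HT}
H_{jk}=([\emptyset],\cT_{U_1}\cdots\cT_{U_p}[\emptyset]).
\end{equation}
Equation~(\ref{eq:d}) also shows, by induction, that $H$ is continuous in the parameters. Indeed, the ratio $\rho_{li}\in[0,1]$ can jump only where $\eps_{U_l}=0$, and there $d_l=0$.

\subsection{Induction hypothesis}

Call the coordinates of $u_j$ in the stack \emph{slot} $j$. For $A\subseteq c_j$, let $\Pi_{j,A}$ act as $P_A$ in slot $j$ and as zero elsewhere. We track those with $q_A<1$, since the others vanish. Write $E_j=\Pi_{j,\emptyset}$. For hollow $j$, we use only $E_j$. For the current covariance $\Lambda$, put $\ip{\Pi}{\Pi'}=\tau(\Pi\Lambda\Pi'\Lambda)$.

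Let $\cT_{j\to l}$ be the ordered product of the $\cT_S$ over the labels on the tree path from $j$ to $l$. Let $\cT'_{j\to l}$ be the same product without the labels that contain $j$. Define
\[
\cB(\Pi_{j,A},\Pi_{l,A'})=([A],\cT_{j\to l}[A']),\qquad h_i(\Pi_{l,A})=\mathbf 1_{\{i\notin A\}}\,([\emptyset],\cT'_{i\to l}[A]).
\]
The one exception is that $\cB(E_j,E_j)=h_j(E_j)=H_{jj}$ for hollow $j$. By Eq.~(\ref{eq:HT}), $h_i(E_k)=H_{ik}$ for $i<k$.

Our hypothesis is that $\|\Lambda\|\le C$ w.h.p.\ and that, up to $O_P(T^{-1/2})$,
\begin{gather}
\tau(P_AP_{A'})=\frac{n_An_{A'}}{n_{A\cap A'}},\qquad \tau(\Pi_{j,A}\Pi_{j,A'}\Lambda)=r_j\frac{m_Am_{A'}}{m_{A\cap A'}}\qquad(A,A'\subseteq c_j),\label{eq:I1}\\
\ip{\Pi}{\Pi'}=\cB(\Pi,\Pi')+h(\Pi)^\top\Gamma\,h(\Pi').\label{eq:I2}
\end{gather}
For $\Lambda=\Lambda_k$, we take $\Gamma=\Gamma_k$ and $h=(h_i)_{i\le k}$. For $\Lambda=\Lambda_k^-$, we take $\Gamma=\Gamma_{k-1}$ and $h=(h_i)_{i<k}$, and we exclude sets that contain $k$. The hypothesis holds for $\Lambda_1^-=1_T$. The choice $\Pi=\Pi'=E_k$ gives Lemma~\ref{lem:traces}.

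\subsection{Appending a slot}

Let $S=S_k$ and $A\subseteq S$, so that $P_AP_S=P_SP_A=P_S$. The map (\ref{eq:append}) has bounded norm. It pulls the quadratic form $\Pi_{k,A}$ back to the direct sum of $\Pi_{k^-,A}-\Pi_{k^-,S}$ on the old stack and $P_S/(1+\theta_S)$ on $g_k$. The second summand is absent for hollow $k$. The same holds with $P_AP_{A'}$ in place of $P_A$. So, compared with slot $k^-$, the second trace in Eq.~(\ref{eq:I1}) loses $m_S$, and regains $n_S/(1+\theta_S)=m_S$ unless $k$ is hollow. This proves Eq.~(\ref{eq:I1}).

For Eq.~(\ref{eq:I2}), note that $\cT_S[A]=[A]-[S]$. This gives the required $\cB$ when only one argument is in slot $k$. When both are,
\[
([A]-[S],[A']-[S])=([A],[A'])-\eps_S ,
\]
and $g_k$ contributes $n_S/(1+\theta_S)^2=\eps_S$ unless $k$ is hollow. Lastly, $h_i(\Pi_{k,A})=h_i(\Pi_{k^-,A})-h_i(\Pi_{k^-,S})$ for all $i<k$. If $i\notin S$, this holds because the path gains the factor $\cT_S$. If $i\in S$, it holds because that factor is omitted and the last term is zero.

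\subsection{Absorbing a variable}

Assume $s_k\chi_k<1$, and drop the index $k$ from $\alpha,\kappa,r,\chi,E$. We absorb the columns of $\X_k$ one at a time, assigning $\theta_k/N_k$ of the last coefficient in Eq.~(\ref{eq:tilt}) to each. After $i$ columns, call $q=i/T$ the time. Projections $\Pi_{k,A}$ with $k\in A$ are built from the columns absorbed so far. Give these the indicator $e=1$, and give all other projections $e=0$. In Eq.~(\ref{eq:eps}), variable $k$ now counts with dimension ratio $q$ and strength $\alpha q$.

The intermediate covariances are uniformly bounded w.h.p. This is trivial if $\theta_k=0$. Otherwise, Lemma~\ref{lem:edge}(a) and Eq.~(\ref{eq:norm}) bound them on any fixed grid of times, by a constant $C$ that does not depend on the grid. Between grid points, the exponent in Eq.~(\ref{eq:tilt}) exceeds its value at the next grid point by at most $\alpha\,\delta q\,|u_k|^2/2$, where $\delta q$ is the mesh. Taking $\alpha\,\delta q\,C\le1/2$ gives the bound $2C$.

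Let $x$ be the next column, embedded in slot $k$, and put $\beta=\kappa/(1-\kappa\tau(E\Lambda))$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:update}
\Lambda\mapsto\Lambda+\frac\beta T\Lambda xx^\top\Lambda-\frac\alpha T\Lambda E\Lambda,\qquad \Pi\mapsto\Pi-e\,\frac{\Pi xx^\top\Pi}{x^\top\Pi x},
\end{equation}
where the first update has an error of trace norm $O(T^{-1/2})$ in mean. Here and below we use that $x^\top Wx/T=\tau(EWE)+O(T^{-1/2})$ in every moment, for bounded $W$ determined by the past. These estimates apply until the stopping time specified below. Note that $\beta=\alpha$ when $\tau(E\Lambda)=r$.

Write $n=\tau(\Pi)$ and $m=\tau(\Pi\Lambda)$, with primes for $\Pi'$. For projections in the same slot, write $\zeta=\tau(\Pi\Pi')$ and $\phi=\tau(\Pi\Pi'\Lambda)$. Set $\beta=\alpha$ for now. If $e=1$, the updated $\Lambda$ sends $\Pi x$ to $\Lambda(\Pi+\alpha mE)x$, to leading order. Expanding the traces with Eq.~(\ref{eq:update}) gives the drifts
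\begin{align}
\dot\zeta&=-\Big(\frac en+\frac{e'}{n'}\Big)\zeta+ee'\frac{\zeta^2}{nn'},\label{eq:o1}\\
\dot\phi&=-\Big(e\frac{1+\alpha m}n+e'\frac{1+\alpha m'}{n'}\Big)\phi+ee'\frac{\zeta(\phi+\alpha mm')}{nn'},\label{eq:o2}\\
\frac d{dq}\ip\Pi{\Pi'}&=\alpha^2\ip\Pi E\ip{\Pi'}E+ee'\frac{(\phi+\alpha mm')^2}{nn'}\nonumber\\
&\quad-\frac en\Big[(1+2\alpha m)\ip\Pi{\Pi'}+\alpha^2m^2\ip{\Pi'}E\Big]\nonumber\\
&\quad-\frac{e'}{n'}\Big[(1+2\alpha m')\ip\Pi{\Pi'}+\alpha^2m'^2\ip\Pi E\Big].\label{eq:o3}
\end{align}
This system is closed, since $n$ and $m$ are the cases $\Pi'=\Pi$ of $\zeta$ and $\phi$.

We now solve it. For $k\in A$, Eq.~(\ref{eq:eps}) gives $\eps_A=m_A^2/n_A$ and
\[
\dot n_A=-1,\qquad \frac{\dot m_A}{m_A}=-\frac{1+\alpha m_A}{n_A},\qquad \frac{\dot\eps_A}{\eps_A}=-\frac{1+2\alpha m_A}{n_A},\qquad \frac d{dq}\frac1{\eps_A}=\Big(\frac1{m_A}+\alpha\Big)^2-\alpha^2 .
\]
Substitution shows that Eq.~(\ref{eq:I1}) solves Eqs.~(\ref{eq:o1}) and (\ref{eq:o2}). Let $\hat\Pi=\Pi/\eps_A$ and $\hat\Pi'=\Pi'/\eps_{A'}$, where $A$ and $A'$ are the sets of the two projections. Then Eq.~(\ref{eq:o3}) becomes
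\[
\frac d{dq}\ip{\hat\Pi}{\hat\Pi'}=\alpha^2\big(\ip{\hat\Pi}E-e\big)\big(\ip{\hat\Pi'}E-e'\big)+ee'\frac d{dq}\frac1{\eps_{A\cap A'}} .
\]
Let a subscript $0$ denote values at time zero, when $A$ is replaced by $A\setminus\{k\}$. Since $\ip EE_0=\chi$, the solution is
\begin{equation}\label{eq:sol}
\ip{\hat\Pi}{\hat\Pi'}=\ip{\hat\Pi}{\hat\Pi'}_0+\gamma\big(\ip{\hat\Pi}E_0-e\big)\big(\ip{\hat\Pi'}E_0-e'\big)+ee'\Big(\frac1{\eps_{A\cap A'}}-\frac1{\eps_{(A\cap A')\setminus\{k\}}}\Big),
\end{equation}
with $\gamma=\alpha^2q/(1-\alpha^2q\chi)$. It is finite up to the final time, where $\alpha^2q=s_k$.

To see that the random traces follow this solution, stop the process when any of three things happens. The first is that $\|\Lambda\|$ exceeds its bound, which has probability $o(1)$. The second is that $x^\top\Lambda x/T$ or some $x^\top\Pi x/T$ differs from its conditional mean by more than a small constant, which has exponentially small probability. The third is that a tracked trace differs from the solution by more than a small constant.

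Before stopping, all denominators are bounded below, so the drifts are Lipschitz. Each increment equals $1/T$ times its drift, plus two errors. One has mean absolute value $O(T^{-3/2})$. The other comes from $\beta\ne\alpha$ and is at most $C|\tau(E\Lambda)-r|/T$. The discrete Gronwall inequality, over $O(T)$ steps, bounds all deviations by $O_P(T^{-1/2})$. So w.h.p.\ the process is never stopped.

It remains to identify Eq.~(\ref{eq:sol}) with Eq.~(\ref{eq:I2}). The vector $\cT_{S_k}[A]/\eps_A$ depends only on $A\cap S_k$. Hence $h_i(\hat\Pi)=h_i(\hat\Pi_0)$ for $i<k$, and $\cB(\hat\Pi,\hat\Pi')-\cB(\hat\Pi_0,\hat\Pi_0')$ is the last term of Eq.~(\ref{eq:sol}). No label on a path between the first $k$ nodes contains $k$, so $h_k(\hat\Pi)=\cB(\hat\Pi_0,E)-e$. Write $h_<=(h_i)_{i<k}$ and $H_{k<}=(H_{ki})_{i<k}$. By the induction hypothesis,
\[
\ip{\hat\Pi}E_0-e=h_k(\hat\Pi)+H_{k<}\Gamma_{k-1}h_<(\hat\Pi).
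\]
For any vectors $h$ and $h'$, block inversion gives
\[
h^\top\Gamma_kh'=h_<^\top\Gamma_{k-1}h'_<+\frac{s_k}{1-s_k\chi_k}\big(h_k+H_{k<}\Gamma_{k-1}h_<\big)\big(h'_k+H_{k<}\Gamma_{k-1}h'_<\big).
\]
These identities turn Eq.~(\ref{eq:sol}) into Eq.~(\ref{eq:I2}) for $\Lambda_k$. This completes the proof of Lemma~\ref{lem:traces}.

\section{Detection and reconstruction}\label{app:proof}

We use three reference laws for the data and the stack $w=(\tilde u_1,\dots,\tilde u_k)$.
\begin{itemize}
\item Under $\QQ_k^-$, the matrices $\X_1,\dots,\X_{k-1}$ are pure noise, and given them $w\sim\mathcal N(0,\Lambda_k^-)$.
\item The law $\QQ_k^+$ extends $\QQ_k^-$ by drawing $\X_k$ from Eq.~(\ref{eq:surrogate}).
\item Under $\QQ_k$, the matrices $\X_1,\dots,\X_k$ are pure noise, and given them $w\sim\mathcal N(0,\Lambda_k)$.
\end{itemize}

\begin{lemma}\label{lem:contig}
If $\Delta_1,\dots,\Delta_k>0$, then $\QQ_k^+\triangleleft\QQ_k$.
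\end{lemma}

\begin{proof}
The laws coincide if $\theta_k=0$, so let $\theta_k>0$ and drop the index $k$. The past $(\X_1,\dots,\X_{k-1})$ has the same distribution under both laws. Consider the event
\[
\mathcal E=\{\lmax(M)\le1-\delta\}\cap\big\{\big||\tilde u|^2-Tr\big|\le C_1\sqrt T\big\}.
\]
By Lemmas~\ref{lem:edge}(a) and \ref{lem:traces}, its probability under either law is as close to one as we wish, once $C_1$ and $T$ are large. By Markov's inequality, we may therefore restrict attention to pasts with $\|L\|\le C$ and $\QQ(\mathcal E\mid\text{past})\ge1/2$. The excluded pasts have arbitrarily small probability.

Fix such a past. By Eqs.~(\ref{eq:tilt}) and (\ref{eq:cov}), on $\mathcal E$,
\[
\log\frac{d\QQ^+}{d\QQ}=\Big[\frac N2\log\Big(1-\frac{\kappa|\tilde u|^2}T\Big)+\frac\theta2|\tilde u|^2\Big]-\frac12\log\det(1+\theta L)-\frac12\log\det(1-M).
\]
As a function of $|\tilde u|^2$, the bracket has derivative $O(1/T)$ at $Tr$, and second derivative $O(1/T)$ nearby. So it varies by $O(1)$ on $\mathcal E$.

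The last term has gradient $(\kappa/T)F\X(1-M)^{-1}$ with respect to $\X$, where $F=L(1+\theta L)^{-1}$. On the convex set $\{\lmax(M)\le1-\delta\}$, this gradient has operator norm $O(T^{-1/2})$, and hence Frobenius norm $O(1)$. The term therefore extends to an $O(1)$-Lipschitz function of $\X$. Let $Z$ be this extension minus its Gaussian mean. Under $\QQ$, the variable $Z$ is sub-Gaussian, uniformly in $T$.

Thus $\log(d\QQ^+/d\QQ)=c_0+Z+O(1)$ on $\mathcal E$, where the real number $c_0$ depends only on the past and on $T$. For large $C$, the event $\mathcal E\cap\{Z\ge-C\}$ has conditional $\QQ$-probability at least $1/4$. Its conditional $\QQ^+$-probability is at most one, so $c_0$ is bounded above. The density restricted to $\mathcal E$ then has a bounded second moment under $\QQ$. Contiguity follows from the Cauchy--Schwarz inequality.
\end{proof}

The law $\QQ_{k+1}^-$ arises from $\QQ_k$ by the kernel (\ref{eq:append}), which is also used in $\tilde\PP$. Starting from $\QQ_1^-$ and applying Lemmas~\ref{lem:surrogate} and \ref{lem:contig}, we obtain
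\begin{equation}\label{eq:chain}
\PP\triangleleft\tilde\PP\triangleleft\QQ_k^+\qquad\text{whenever }\Delta_1,\dots,\Delta_{k-1}>0,
\end{equation}
as laws of $(\X_j,\tilde u_j)_{j\le k}$.

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
If $\snr<1$, all the $\Delta_k$ are positive, so $\PP\triangleleft\tilde\PP\triangleleft\QQ_K$. The data are pure noise under $\QQ_K$, which proves the claim about tests.

Let $y$ be a unit vector computed from the data. If $a_k=0$, it is independent of $\hat v_k$, and the overlap tends to zero. Otherwise, work under $\tilde\PP$ and put $v_k=\sigma_k\xi_k$, so that $|v_k|\to a_k$. This vector affects the data and the stack only through $\X_k$. Given the data and the stack, and provided $\sigma_k>0$, it is Gaussian with mean $\kappa_k\X_k^\top\tilde u_k/T$ and covariance $(\kappa_k/T)1_{N_k}$. Therefore
\[
y\cdot v_k=\kappa_k\,(\X_ky)\cdot\tilde u_k/T+o_P(1).
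\]
Under $\QQ_K$, the first term is centered given the data, with variance at most $\kappa_k^2\|\Lambda_K\|\|\X_k\|^2/T^2=O_P(1/T)$. By contiguity, $y\cdot\hat v_k\to0$ under $\tilde\PP$, and hence under $\PP$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
Use only the first $\lceil tq_kT\rceil$ columns of each variable, with $t<1$, and reserve the others. The used columns follow Eq.~(\ref{eq:model}) with ratios $tq_k$ and strengths $t\theta_k+O_P(T^{-1/2})$. Their directions are uniform and independent of these strengths. The fluctuations of the strengths change the mean by $O_P(1)$ in Frobenius norm. As in Lemma~\ref{lem:surrogate}, contiguity lets us replace the strengths by $t\theta_k$.

By continuity, $\snr>1$ still holds for $t$ near one. On a small interval to the left of one, each $\Delta_k$ is a rational function of $t$. This rational function equals one at $t=0$, where $D$ vanishes and the formulas for $H$ have no pole. We can therefore fix $t$ so that $\snr>1$ and no $\Delta_k$ vanishes. By Sylvester's criterion, there is a first $k$ with $\Delta_k<0$. By Eq.~(\ref{eq:chi}), $s_k\chi_k>1$.

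Lemmas~\ref{lem:edge}(b) and \ref{lem:traces} give $\lmax(M_k)\le1-\delta$ w.h.p.\ on pure noise. Together with Eq.~(\ref{eq:chain}), they give $\lmax(M_k)\to1$ under $\PP$. This proves detection. They also give $|\tilde u_k^\top\X_ky|\ge\delta T$ w.h.p.\ for the top eigenvector $y$. By Lemma~\ref{lem:surrogate}, we may replace $\tilde u_k$ by $u_k$, after decreasing $\delta$.

Now return to the original data, through the rotations in Lemma~\ref{lem:complete}. Using only the unreserved columns, put $z=\X_ky$, or $z=(1-P_{S_k})\X_ky$ if $k$ is hollow. Then w.h.p.
\begin{equation}\label{eq:z}
|z|\le C\sqrt T,\qquad |u\cdot z|\ge cT .
\end{equation}
We do not observe $z$, but we know its coefficients as a combination of the columns of $\X_k$, or of $\X_{S_k}$ in the hollow case. Let $j=k$, or let $j\in S_k$ in the hollow case. Write the reserved columns of variable $j$ as $\X^\circ=\R^\circ+uv^{\circ\top}$. The vector $y^\circ=\X^{\circ\top}z/T$ can be computed from the retained blocks, and $|y^\circ|\le C$ w.h.p. Since $\R^\circ$ is independent of $(z,u,v^\circ)$,
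\[
y^\circ\cdot v^\circ=(1-t)\theta_j\frac{u\cdot z}T+o_P(1),\qquad \frac{u\cdot\X^\circ y^\circ}T=(1-t)(q_j+\theta_j)\frac{u\cdot z}T+o_P(1).
\]
If $a_j>0$, the first identity shows that $y^\circ$, padded with zeros and normalized, has overlap with $\hat v_j$ bounded away from zero. The second shows that $z'=\X^\circ y^\circ$ again satisfies Eq.~(\ref{eq:z}), even if $a_j=0$.

The vector $z'$ is a known combination of the columns of $\X_j$, and it does not involve the reserved noise of any other variable. So we can repeat the step for each neighbor of $j$. Following a spanning tree of the graph reaches every variable in at most $K$ steps.
\end{proof}

\end{document}
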